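# INCOMPRESSIBLE TRAINING DYNAMICS IN PARAMETERIZED QUANTUM CIRCUITS: MINIMAL DIMENSION AND THE RANK GAP AS MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parameterized quantum circuit (PQC) with $p$ angles and $q$ independent linear conservation laws can be trained in $p-q$ variables. The model it represents may have far fewer degrees of freedom, and some classical models with such redundancy have much smaller closed training equations. We ask whether a nonlinear choice of variables can go below $p-q$, and prove that it cannot. For every circuit with commensurate gate spectra and almost every choice of inputs, even a single input, a continuous statistic that determines the future predictions under gradient flow has at least $p-q$ components. Width, depth, readout and parameter sharing are unrestricted. As a consequence, the gap between the Lie-closure rank and the Jacobian rank is exactly the number of hidden variables that must be added to the current model and all its conserved quantities in order to predict training. For gradient descent on the squared loss, with any step size, we prove a global statement: quadratically many loss values determine almost every initialization up to an isometric symmetry of the loss. No circuit with fewer effective angles reproduces the loss sequence, even if it is designed for that single run.

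## 1 INTRODUCTION

A model with many parameters can have training dynamics with few variables. For the factorization $Z=WW^\top$, gradient flow in $W$ induces a closed equation for $Z$, so the remaining coordinates of $W$ can be discarded. Reductions of this kind underlie much of the theory of implicit bias (Marcotte et al., 2026), and their size can be independent of the network width (Ziyin et al., 2026).

**Conservation Laws and the Rank Gap.** Anonymous (2026) brought the conservation-law framework of Marcotte et al. (2023) to PQCs. They showed that $q$ linear laws reduce training exactly to $p-q$ variables. They also found circuits whose Lie-closure rank $r_{\rm Lie}$ exceeds the rank $r_0$ of the measurement Jacobian by as much as $n-1$ on $n$ qubits. Training can move the parameters along these extra directions, although no prediction detects them to first order.

This raises a question: do those directions ever influence a later prediction? If they do not, the reduction to $p-q$ variables can be improved by a nonlinear one. The factorization $WW^\top$ shows that a rank gap alone does not decide the matter. Its gap is positive and has no effect on any prediction (Example 5.3).

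**Challenges.** The question is one of observability. Generic observability theorems do not answer it, because the observed function also generates the dynamics, and because the landscapes of interest are degenerate. When the gap is positive, every loss is constant along the fibers of the measurement map, even after the linear redundancies are removed. A direct rank test requires time derivatives whose order grows with the circuit. We use instead that circuit outputs are trigonometric polynomials. Their complex level sets go to infinity in real logarithmic directions, on which the Euclidean metric is positive definite.

**Contribution.** Our results hold for every architecture satisfying Assumption 2.1, including all circuits of Pauli rotations and fixed gates.

(i) We show that the smallest exact reduction of gradient flow has $p-q$ variables (Theorem 3.1). The result covers both the squared and the cross-entropy loss.

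(ii) We show that $r_{\rm Lie}-r_0$ is exactly the amount of hidden memory in training (Theorem 3.4).

(iii) For gradient descent on a polynomial loss, we determine all initializations that share the loss sequence of a typical run, and we rule out smaller surrogate circuits (Theorem 4.1).

**Notation.** A *trigonometric polynomial* is a finite sum $\sum_\omega c_\omega e^{i\omega^\top\theta}$ whose frequencies generate a discrete subgroup of $\mathbb R^p$. For a function $g$ we write
$$K_g=\{v\in\mathbb R^p:\partial_vg\equiv0\}.$$
For a trigonometric polynomial, $K_g$ is the orthogonal complement of its frequencies. Transcendence degree is written $\operatorname{td}$.

**Organization.** Section 2 defines exact reductions. Sections 3 and 4 treat gradient flow and gradient descent, and Section 5 gives examples. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

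### 2.1 Circuits and Their Ranks

Let $U(\theta)$, $\theta\in\mathbb R^p$, be a product of fixed unitaries and rotations $e^{-i\theta_aH/2}$. An angle may occur in several gates. For an observable $M_0$, the measurement map is $\Phi(\theta)=U(\theta)^\dagger M_0U(\theta)$, and the prediction on a state $\rho$ is $F_\rho=\operatorname{tr}(\rho\Phi)$.

**Assumption 2.1.** *The eigenvalue differences of the generators are integer multiples of one common number, and $\Phi$ is not constant.*

Expanding each rotation in its eigenspaces shows that $\Phi$ is then a trigonometric polynomial.

A smooth function $h$ on an open set is a *conservation law* if $\mathrm d\Phi(\nabla h)=0$ there. In particular, $v^\top\theta$ is a law exactly when $v\in K_\Phi$. We put $q=\dim K_\Phi$.

Let $\mathcal W(\theta)=(\ker\mathrm d\Phi_\theta)^\perp$ be the span of the gradients $\nabla F_\rho(\theta)$. Let $\mathcal L(\theta)$ be the span at $\theta$ of these fields and their iterated Lie brackets. By analyticity, both spaces have their maximal dimensions, $r_0$ and $r_{\rm Lie}$, on an open dense set of *regular points*. Since $\mathcal W\subseteq\mathcal L\subseteq K_\Phi^\perp$,
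$$r_0\le r_{\rm Lie}\le p-q .$$
The *rank gap* is $\Delta=r_{\rm Lie}-r_0$.

### 2.2 Exact Reductions of Training

For inputs $\rho_1,\dots,\rho_N$, put $F_i=F_{\rho_i}$ and $F=(F_1,\dots,F_N)$. We consider
$$L=\sum_{i=1}^N l_i(F_i),\qquad \dot\theta=-\eta\nabla L(\theta),\qquad \eta>0, \tag{1}$$
where $l_i$ contains the label and the normalization. We call $l_i$ *admissible* if $l_i'$ is a quotient of real-analytic functions on $\mathbb R$. The linear, squared, logistic and cross-entropy losses are admissible. We work where no $F_i$ is at a pole of $l_i'$, and assume this set is nonempty. The derivative along the flow is
$$\mathsf Dg=-\eta\,\nabla L^\top\nabla g .$$

**Definition 2.2.** *An exact reduction of size $m$ on an open set $O$ is a continuous map $\pi:O\to\mathbb R^m$ such that, whenever $\pi(\theta)=\pi(\theta')$, the flows from $\theta$ and $\theta'$ have the same predictions $F$ for all small $t\ge0$.*

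Any continuous order parameters that obey a closed, uniquely solvable differential equation and determine $F$ form an exact reduction. The definition itself requires neither smoothness nor an equation.

A special dataset can give the loss more invariant directions than the circuit has. We call a dataset *faithful* if $K_L=K_\Phi$. As $K_\Phi\subseteq K_F\subseteq K_L$, all three spaces then agree.

**Lemma 2.3.** *Fix $N\ge1$ and admissible losses with $\sum_il_i'\not\equiv0$. For Haar-almost every tuple of pure inputs, the dataset is faithful.*

Appendix B.1 contains the proof.

## 3 EXACT REDUCTIONS OF GRADIENT FLOW

### 3.1 The Minimal Dimension

We state the main theorem for arbitrary trigonometric predictions. It therefore also applies to circuits with data re-uploading or fixed noise channels.

**Theorem 3.1** (Incompressibility). *Let $F:\mathbb R^p\to\mathbb R^N$ be a nonconstant trigonometric polynomial, and let $L$ be as in (1) with admissible losses. Suppose that $K_L=K_F$, and put $r=p-\dim K_F$.*

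*(i) Outside a proper analytic subset of $\mathbb R^p$,*
$$\bigcap_{i=1}^N\ \bigcap_{j=0}^{r-1}\ker\mathrm d(\mathsf D^jF_i)_\theta=K_F. \tag{2}$$

*(ii) On every nonempty open set, the least size of an exact reduction is $r$.*

*In particular, for a PQC with a faithful dataset the least size is $p-q$.*

The proof is in Appendix B.2. The theorem shows that the linear reduction of Anonymous (2026, Proposition B.6) is optimal among all continuous reductions.

For a squared loss or a variational energy, $L$ is itself a trigonometric polynomial. Observing this one scalar is then enough, and no condition on the data is needed.

**Corollary 3.2** (The loss alone). *Let $L$ be any nonconstant real trigonometric polynomial, and put $r=p-\dim K_L$. The functions $L,\mathsf DL,\dots,\mathsf D^{r-1}L$ have independent differentials outside a proper analytic subset. For almost every initialization, only finitely many initializations have the same loss curve, counted modulo $K_L$ and the periods of $L$.*

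For an energy $L$, the functions $\mathsf DL$ and $\mathsf D^2L$ are constant multiples of the quantum neural tangent kernel and of its time derivative. The corollary says that this hierarchy has no exact relation among its first $r$ members.

### 3.2 The Rank Gap as Memory

Suppose an observer knows the entire current model $\Phi(\theta)$ and the values of all conservation laws. We ask how much more is needed to predict training.

**Definition 3.3.** *A memory of size $m$ on $O$ is a continuous map $\mu:O\to\mathbb R^m$ such that $(\Phi,h,\mu)$ is an exact reduction for some finite family $h$ of conservation laws on $O$.*

**Theorem 3.4** (The rank gap equals the memory). *Consider a PQC with admissible losses and a faithful dataset. Every memory on a nonempty open set has size at least $\Delta$. Near every regular point, some $\Delta$ of the angles form a memory.*

The proof is in Appendix B.2.4. It does not require the conservation laws to be known or to be linear.

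Marcotte et al. (2026) showed that $r_{\rm Lie}=r_0$ is sufficient for the kernel $\mathrm d\Phi\,\mathrm d\Phi^*$ to be locally a $C^1$ function of the model and its conserved quantities. Such a formula gives a closed equation for $(\Phi,h)$, and hence a memory of size zero. By Theorem 3.4 and Lemma 2.3, their sufficient condition is also necessary for PQCs.

## 4 EXACT REDUCTIONS OF GRADIENT DESCENT

We now consider $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$. If an affine isometry $\sigma$ satisfies $L\circ\sigma=L$, the runs from $\theta_0$ and $\sigma(\theta_0)$ have the same losses. For almost every run, this is the only ambiguity.

**Theorem 4.1** (Global incompressibility). *Let $L$ be any nonconstant real trigonometric polynomial on $\mathbb R^p$, let $r=p-\dim K_L$, and let $\eta>0$. The following hold for every $\theta_0$ outside a Lebesgue null set.*

*(i) If the run from $\theta_0'\in\mathbb R^p$ has the same first $2(r^2+r+1)$ loss values, then $\theta_0'=\sigma(\theta_0)$ for an affine isometry $\sigma$ with $L\circ\sigma=L$.*

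*(ii) Let $L'$ be a real trigonometric polynomial on any $\mathbb R^{p'}$. Suppose its run from some $\theta_0'$, with step size $\eta$, has the same loss sequence. Then $p'-\dim K_{L'}\ge r$. If equality holds, there is an affine isometry $\sigma:K_L^\perp\to K_{L'}^\perp$ with $L'\circ\sigma=L$ that takes the projection of $\theta_0$ to the projection of $\theta_0'$.*

The proof is in Appendix B.3. The surrogate in (ii) may depend on $\theta_0$ and may have arbitrarily many qubits and Fourier modes. A different step size can be absorbed by rescaling its parameters. The run need not converge, and the landscape may be degenerate or symmetric.

**Corollary 4.2.** *In this setting, $L(\theta_0),\dots,L(\theta_{r-1})$ have independent differentials at almost every $\theta_0$. A continuous map on a nonempty open set that determines the loss sequence has at least $r$ components.*

## 5 EXAMPLES

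**Example 5.1** (Classified circuits). Anonymous (2026) computed $K_\Phi$, $r_0$ and $r_{\rm Lie}$ for several families. For faithful data, Theorems 3.1 and 3.4 turn their ranks into the following exact counts.

| Circuit | Model dimension $r_0$ | Smallest exact reduction | Memory |
|---|---|---|---|
| Basic PQC, any depth | $p-q$ | $p-q$ | $0$ |
| Two-qubit Strong PQC (their Example 4.5) | $6$ | $7$ | $1$ |
| Two-layer CNOT ring (their Corollary 4.7(i)) | $2n+3$ | $2n+4$ | $1$ |
| Maximal-gap family (their Corollary 4.7(iii)) | $2n+3$ | $3n+2$ | $n-1$ |

**Example 5.2** (One qubit, unbounded dimension). Take $p$ independently parameterized rotations whose generators $H_a$ alternate between $X$ and $Y$, with $M_0=Z$. The model lies on the Bloch sphere, so $r_0\le2$. We claim that $K_\Phi=0$.

Write $\Phi=e^{\theta_1A_1}\cdots e^{\theta_pA_p}Z$ with $A_a=\frac i2[H_a,\cdot]$. Suppose $0\ne v\in K_\Phi$, and let $a$ be the least index with $v_a\ne0$. Then $\Psi=e^{\theta_{a+1}A_{a+1}}\cdots e^{\theta_pA_p}Z$ satisfies
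$$v_aA_a\Psi=-\partial_v\Psi .$$
If $a=p$, this says $[H_p,Z]=0$, which is false. If $a<p$, differentiating in $\theta_{a+1}$ gives $[A_a,A_{a+1}]\Psi=0$, that is, $[Z,\Psi]\equiv0$. This fails when $\theta_p=\pi/2$ and the other angles vanish.

Training this circuit on one generic input therefore needs all $p$ variables. Overparameterization saturates the dimension of the model (Larocca et al., 2023), while the dimension of the training dynamics keeps growing.

**Example 5.3** (Failure for polynomial models). Let $Z=WW^\top$ with $W\in\mathbb R^{n\times n}$ invertible. The gradient fields are $SW$ with $S$ symmetric, and together with their brackets they span all fields $AW$. Thus $q=0$ and $\Delta=n(n-1)/2$. For a loss with symmetric gradient $G(Z)$, however,
$$\dot Z=-2\eta\,\big(G(Z)Z+ZG(Z)\big).$$
This is an exact reduction of size $n(n+1)/2$ that uses no memory. For $n\geq2$, Theorems 3.1 and 3.4 thus fail if trigonometric polynomials are replaced by ordinary polynomials.

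## 6 CONCLUSION

Removing the linear redundancies of a PQC already gives the smallest exact description of its training. Every direction in the rank gap affects later predictions, and the gap counts the variables that the model and its conservation laws leave undetermined.

These results concern exact values. They give no shot bounds and do not exclude accurate approximate reductions. We have not treated incommensurate spectra. For gradient flow we prove that a typical loss curve leaves finitely many initializations, and it remains open whether they are always related by isometries, as they are for gradient descent.

# A RELATED WORK

**Exact reductions and hidden variables.** The linear reduction and the quantum rank gap are due to Anonymous (2026). Their lower bound of $p-q$ concerns fixed linear subspaces that contain all gradients. Marcotte et al. (2026) study when gradient flow closes on a given model map, and show that the gradient kernel of a two-layer linear network need not be a function of the model and its conserved quantities. Wang et al. (2026) also study when the kernel descends to coarser variables.

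The idea that invisible coordinates can affect later learning appears in Ger & Barak (2026) for low-rank recurrent networks and in Yi & You (2026) for linear networks. In the latter, hidden rotations remain undetectable by all future predictions. Our results exclude any such continuous ambiguity in PQCs, apart from translations along $K_\Phi$.

**Observability.** The rank test in (2) is that of Hermann & Krener (1977), and Crouch (1981) studied gradient systems from this viewpoint. Takens (1981) and Aeyels (1981) prove observability for generic systems or outputs. In Corollary 3.2 and Theorem 4.1, the landscape is arbitrary within its class and only the initialization is generic.

**Training dynamics of quantum circuits.** The Fourier structure of circuit losses is standard (Nemkov et al., 2023). Zhang et al. (2024) derive a two-variable model for the error and the tangent kernel that describes deep circuits at late times. For faithful data, Theorem 3.1 shows that a two-variable model can be exact on an open set only when $p-q\le2$.

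**Methods.** Lemma B.1 uses the principle of tropical geometry that subvarieties of a torus have rational directions at infinity (Bieri & Groves, 1984). The count in Proposition B.4 compares transcendence degree with rational linear dimension, as in the predimension of Zilber (2005).

# B THEORETICAL PROOFS

## B.1 Notation and Tools

**Phase coordinates.** Given a trigonometric polynomial with invariant space $K$, let the rows of $B\in\mathbb R^{r\times p}$ be a basis of the lattice generated by its frequencies. Then $\ker B=K$. In the coordinates $x=B\theta$, the frequencies lie in $\mathbb Z^r$ and span $\mathbb R^r$. The flow and the descent step become
$$\dot x=-C\nabla_xL,\qquad x\mapsto x-C\nabla_xL,\qquad C=\eta BB^\top\succ0. \tag{3}$$
For $\theta\in K^\perp$ we have $\|\theta\|^2=\eta\,x^\top C^{-1}x$.

For a connected open set $O\subseteq\mathbb R^r$, let $\mathcal M(O)$ be the fraction field of the complex-valued real-analytic functions on $O$. Exponentials of vectors are taken componentwise.

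**Hahn series** (Mac Lane, 1939). Let $\bar\Bbbk$ be an algebraically closed field, and give $\mathbb Q^m$ a total group order. The formal series $\sum_{\gamma\in\mathbb Q^m}c_\gamma w^\gamma$ with $c_\gamma\in\bar\Bbbk$ and well-ordered support form an algebraically closed field.

**Ax's theorem** (Ax, 1971, Theorem 3). If $u_1,\dots,u_d$ are analytic on $O$ and $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{td}_{\mathbb C}\mathbb C(u,e^{iu})\ge d+\operatorname{rank}(\partial u/\partial x), \tag{4}$$
where the rank is taken over $\mathcal M(O)$.

*Proof of Lemma 2.3.* A nonzero complex matrix $A$ has $\psi^\dagger A\psi\ne0$ for almost every unit vector $\psi$. Choose $\psi$ with this property for every nonzero Fourier coefficient of $\Phi$. The prediction $F_\psi=\psi^\dagger\Phi\psi$ then has the same frequencies as $\Phi$.

If all inputs equal $\psi$, then $\nabla L=\big(\sum_il_i'(F_\psi)\big)\nabla F_\psi$, and the values of this gradient span $K_\Phi^\perp$. Fix $p-q$ points at which they are independent. The Gram determinant of $\nabla L$ at these points is a quotient of analytic functions of the inputs, on a connected product of spheres. It is not identically zero, so it is nonzero almost everywhere. Wherever it is nonzero, $K_L=K_\Phi$. □

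## B.2 Proofs for Section 3

### B.2.1 An algebraic lemma

Let $\mathbb C\subseteq\Bbbk\subseteq\mathbb F=\Bbbk(z_1,\dots,z_r)$ be fields, with all $z_j\ne0$. The $z_j$ may be algebraically dependent over $\Bbbk$. For a derivation $\delta$ of $\mathbb F$, put
$$\ell(\delta)=(\delta z_j/z_j)_{j=1}^r\in\mathbb F^r .$$
Fix a real positive definite matrix $C$, and write $\langle a,b\rangle=a^\top C^{-1}b$ for the associated bilinear form.

**Lemma B.1.** *Let $\mathsf D$ be a derivation of $\mathbb F$ such that:*

*(a) $\mathsf D(\Bbbk)\subseteq\Bbbk$;*

*(b) the entries of $\ell(\mathsf D)$ lie in $\Bbbk[z_1^{\pm1},\dots,z_r^{\pm1}]$;*

*(c) $\langle\ell(\mathsf D),\ell(\delta)\rangle=0$ for every derivation $\delta$ of $\mathbb F$ that vanishes on $\Bbbk$.*

*If $\mathbb F$ is transcendental over $\Bbbk$, then $\langle\ell(\mathsf D),u\rangle=0$ for some nonzero $u\in\mathbb Q^r$.*

Geometrically, $\mathsf D$ permutes the fibers defined by $\Bbbk$ and is orthogonal to them. We show that its velocity is bounded at infinity on a fiber, hence constant on it.

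*Proof.* *Step 1: monomial coordinates.* We first find Laurent monomials $w_1,\dots,w_m$ in $z$ that are algebraically independent over $\Bbbk$ and such that $\Bbbk[z^{\pm1}]$ is integral over $\Bbbk[w^{\pm1}]$. This is Noether normalization for tori, and we recall its proof.

Start with $w=z$. Suppose $w_1,\dots,w_s$ satisfy a nonzero Laurent relation over $\Bbbk$, which must have at least two terms. Substitute $w_a=w_a'w_s^{M^a}$ for $a<s$. For a large integer $M$, the terms have distinct degrees in $w_s$. The highest and lowest coefficients are then units of $\Bbbk[w'^{\pm1}]$, so $w_s$ and $w_s^{-1}$ are integral over that ring. Repeat until no relation remains. At the end, $m=\operatorname{td}_\Bbbk\mathbb F\ge1$.

*Step 2: expansion at infinity.* Fix a total group order on $\mathbb Q^m$, and let $\mathbb H$ be the Hahn field over the algebraic closure $\bar\Bbbk$. Fix any $\Bbbk(w)$-embedding of the finite extension $\mathbb F$ into $\mathbb H$. The series with nonnegative support form a local ring $\mathcal O$. Its residue map takes the coefficient of $w^0$.

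Extend $\mathsf D|_\Bbbk$ to $\bar\Bbbk$, and define derivations of $\mathbb H$ by
$$\delta_a\sum c_\gamma w^\gamma=\sum\gamma_ac_\gamma w^\gamma,\qquad \mathsf D_0\sum c_\gamma w^\gamma=\sum(\mathsf Dc_\gamma)w^\gamma .$$
They preserve $\Bbbk(w)$, and hence its algebraic extension $\mathbb F$. With $\lambda_a=\mathsf Dw_a/w_a$, we have
$$\mathsf D=\mathsf D_0+\sum_{a=1}^m\lambda_a\delta_a\quad\text{on }\mathbb F, \tag{5}$$
because both sides agree on $\Bbbk(w)$.

A nonzero series has the form $g=cw^\gamma(1+\varepsilon)$, where $\varepsilon$ has positive support. It follows that $\mathsf D_0g/g$ and $\delta_ag/g$ lie in $\mathcal O$, and that the latter has residue $\gamma_a$. Thus $\ell(\mathsf D_0)$ and $\ell(\delta_a)$ lie in $\mathcal O^r$, and the residue $u_a$ of $\ell(\delta_a)$ lies in $\mathbb Q^r$.

Write $w_b=z^{n_b}$. Then $n_b^\top\ell(\delta_a)=\delta_aw_b/w_b$, which is $1$ if $a=b$ and $0$ otherwise. Taking residues shows that $u_1,\dots,u_m$ are linearly independent.

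*Step 3: the velocity is bounded.* By (c) and (5),
$$\sum_a\lambda_a\langle\ell(\delta_a),\ell(\delta_b)\rangle=-\langle\ell(\mathsf D_0),\ell(\delta_b)\rangle,\qquad b=1,\dots,m.$$
The matrix on the left has entries in $\mathcal O$. Its residue $(\langle u_a,u_b\rangle)$ is positive definite, since the $u_a$ are real and independent. The matrix is therefore invertible over $\mathcal O$. Hence every $\lambda_a$ lies in $\mathcal O$, and (5) gives $\ell(\mathsf D)\in\mathcal O^r$. This holds for every order and every embedding.

*Step 4: the velocity is constant.* Let $g$ be an entry of $\ell(\mathsf D)$. By (b) and Step 1, it is integral over the integrally closed ring $\Bbbk[w^{\pm1}]$. The coefficients of its minimal polynomial over $\Bbbk(w)$ are therefore Laurent polynomials in $w$.

Every root of this polynomial in $\mathbb H$ is the image of $g$ under some embedding, so it lies in $\mathcal O$ by Step 3. All exponents in the coefficients are thus nonnegative. The same holds for the reversed order, so all exponents are zero. Hence $g$ is algebraic over $\Bbbk$, and $\ell(\mathsf D)\in\bar\Bbbk^r$ equals its own residue.

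Taking the residue of $\langle\ell(\mathsf D),\ell(\delta_1)\rangle=0$ now gives $\langle\ell(\mathsf D),u_1\rangle=0$. □

### B.2.2 Proof of Theorem 3.1

(i) Use the phase coordinates of $F$, and put $z=e^{ix}$ and $\mathcal M=\mathcal M(\mathbb R^r)$. Let $\Bbbk\subseteq\mathcal M$ be generated over $\mathbb C$ by all $\mathsf D^jF_a$ and all $l_a^{(j+1)}(F_a)$, where $j\ge0$ and $1\le a\le N$. The chain rule gives $\mathsf D(\Bbbk)\subseteq\Bbbk$. By (3),
$$\ell(\mathsf D)=-iC\nabla L=-iC\sum_al_a'(F_a)\nabla F_a .$$
Its entries lie in $\Bbbk[z^{\pm1}]$. In particular, $\mathsf D$ preserves $\mathbb F=\Bbbk(z)$.

Let $\delta$ be a derivation of $\mathbb F$ that vanishes on $\Bbbk$. Since $F_a$ is a Laurent polynomial in $z$, we have $\delta F_a=-i\nabla F_a^\top\ell(\delta)$. As $F_a\in\Bbbk$,
$$\langle\ell(\mathsf D),\ell(\delta)\rangle=\sum_al_a'(F_a)\,\delta F_a=0 .$$
All three conditions of Lemma B.1 hold. If $\mathbb F$ were transcendental over $\Bbbk$, the lemma would give $u^\top\nabla L\equiv0$ for some real $u\ne0$. This contradicts $K_L=K_F$.

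Each $z_b$ is therefore algebraic over $\Bbbk$. Differentiating its minimal polynomial expresses $\mathrm dz_b$ as an $\mathcal M$-linear combination of differentials of elements of $\Bbbk$. These are in turn combinations of the $\mathrm d(\mathsf D^jF_a)$, which consequently span a space of dimension $r$.

Let $W_j$ be the $\mathcal M$-span of the differentials $\mathrm d(\mathsf D^{j'}F_a)$ with $j'\le j$. If $W_{j+1}=W_j$, then the Lie derivative along $\mathsf D$ preserves $W_j$, so the chain is constant from then on. Since $\dim W_0\ge1$, we get $\dim W_{r-1}=r$. Some $r\times r$ minor is thus not identically zero, which proves (2).

(ii) Put $\mathcal J=(\mathsf D^jF_a)_{a\le N,\ j<r}$. Every nonempty open set contains a point $\theta$ at which (2) holds. There $\mathcal J$ is an immersion on $\theta+K_F^\perp$, so it is injective on a small $r$-dimensional ball in that affine space.

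Equal prediction curves have equal derivatives at $t=0$. Any exact reduction is therefore also injective on this ball, and invariance of domain gives $m\ge r$. Conversely, $\theta\mapsto B\theta$ is an exact reduction of size $r$, by (3). □

### B.2.3 Proof of Corollary 3.2

Apply Theorem 3.1 with $N=1$, $F_1=L$ and $l_1(s)=s$. This gives the first assertion.

In phase coordinates, $\mathcal J$ is then a Laurent polynomial map $(\mathbb C^*)^r\to\mathbb C^r$ whose Jacobian determinant is not identically zero. It is dominant, and its fibers are finite outside an algebraic hypersurface. The preimage of that hypersurface meets the real torus in a null set. □

### B.2.4 Proof of Theorem 3.4

Let $\mu$ be a memory on $O$. Choose a regular point $\theta\in O$ at which (2) holds. By Frobenius' theorem, $\mathcal L$ has a connected local integral manifold $\mathcal S$ through $\theta$, of dimension $r_{\rm Lie}$. It lies in $\theta+K_\Phi^\perp$. After shrinking $\mathcal S$, we may therefore assume that $\mathcal J$ is injective on it.

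Every conservation law is constant on $\mathcal S$. Since $T\mathcal S\supseteq\mathcal W$, the restriction $\Phi|_{\mathcal S}$ has constant rank $r_0$. Its fiber through $\theta$ is a manifold of dimension $\Delta$ on which $(\Phi,h)$ is constant. Hence $\mu$ is injective on this manifold, and $m\ge\Delta$ by invariance of domain.

Conversely, near a regular point, Frobenius' theorem gives $p-r_{\rm Lie}$ laws whose gradients span $\mathcal L^\perp$. Choose $r_0$ real coordinates of $\Phi$ whose gradients span $\mathcal W$. These $p-\Delta$ functions have independent differentials, so some $\Delta$ angles complete them to a local coordinate system. Together they determine $\theta$, and with it the flow. □

## B.3 Proofs for Section 4

In the phase coordinates of $L$, write the loss as $f$ and the descent map as $T(x)=x-C\nabla f(x)$. We regard $x_k=T^k(x_0)$ as an analytic function of $x_0\in O$, where $O$ is connected and open. Throughout, we use that $\nabla f$ has no constant Fourier term and that $\partial_vf\equiv0$ forces $v=0$.

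### B.3.1 Two auxiliary lemmas

**Lemma B.2.** *Each $x_k$ has generic rank $r$. For every $J\geq1$, the $rJ$ components of $x_0,\dots,x_{J-1}$ are $\mathbb Q$-linearly independent modulo constants.*

*Proof.* At a maximum of $f$, the matrix $I-C\nabla^2f=C(C^{-1}-\nabla^2f)$ is invertible. By analyticity, $T$ and its iterates are local diffeomorphisms on dense open sets.

We prove the second claim by induction, the case $J=1$ being clear. Assume it for $J$. The field $\mathbb C(x_k,e^{ix_k}:k<J)$ is generated by the $r+rJ$ components of $x_0,e^{ix_0},\dots,e^{ix_{J-1}}$. By (4), these generators are algebraically independent.

After an invertible change of coefficients, a linear relation among $x_0,\dots,x_J$ reads
$$v^\top x_0+\sum_{k<J}v_k^\top C\nabla f(x_k)=\text{constant}.$$
The summands involve disjoint sets of independent generators and have no constant terms. Each therefore vanishes, so $v=0$ and every $v_k=0$. □

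An *analytic family of landscapes* on $\mathbb R^s$ is a real trigonometric polynomial $g$ whose coefficients are analytic functions on $O$. We require its frequencies to lie in a fixed finite subset of $\mathbb Z^s$, and $K_g=0$ at every point of $O$.

**Lemma B.3.** *Let $g$ be such a family with $s\le r$, and let $E\subseteq\mathcal M(O)$ be a field containing $\mathbb C$ and the coefficients of $g$. Let $V\supseteq\mathbb R$ be a $\mathbb Q$-space of real-valued analytic functions such that $e^{iv}$ is algebraic over $E$ for every $v\in V$.*

*Let $\xi:O\to\mathbb R^r$ and $\zeta:O\to\mathbb R^s$ be analytic, with $\xi$ of generic rank $r$ and $f(\xi)=g(\zeta)$. Let $d$ be the dimension of the $\mathbb Q$-span of their components modulo $V$, and let $t=\operatorname{td}_EE(e^{i\xi},e^{i\zeta})$.*

*(a) We have $t\le d$. If $t=d$, then $d\le s$.*

*(b) If $t=d=r$, then $s=r$, and there are $A\in\mathrm{GL}_r(\mathbb Q)$ and $b\in V^r$ such that*
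$$\zeta=A\xi+b,\qquad g(A\tau+b)=f(\tau)\quad\text{for all }\tau\in\mathbb R^r .$$
*Moreover, the components of $e^{i\xi}$ are algebraically independent over $E$.*

*Proof.* Choose $d$ components that form a basis modulo $V$, and divide them by a common denominator. This gives $u=(u_1,\dots,u_d)$ with
$$\xi=Pu+a,\qquad\zeta=Qu+c,$$
where $P,Q$ are integer matrices, $\ker P\cap\ker Q=0$, and $a,c$ have entries in $V$. Thus $t=\operatorname{td}_EE(e^{iu})\le d$.

Suppose $t=d$. The equation $f(\xi)=g(\zeta)$ is a Laurent relation among the algebraically independent components of $e^{iu}$, and its coefficients are algebraic over $E$. It must hold coefficient by coefficient. Hence, at every point of $O$,
$$f(P\tau+a)=g(Q\tau+c)\qquad\text{for all }\tau\in\mathbb R^d. \tag{6}$$
If $Qv=0$, differentiating (6) along $v$ at $\tau=u$ gives $\partial_{Pv}f(\xi)=0$. The image of $\xi$ has interior, so $Pv=0$ and then $v=0$. Thus $Q$ is injective and $d\le s$.

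If also $d=r$, then $s=r$ and $Q$ is invertible. If $Pv=0$, then (6) gives $Qv\in K_g=0$, so $P$ is invertible as well. Take $A=QP^{-1}$ and $b=c-Aa$. Invertibility of $P$ also gives the last assertion. □

### B.3.2 Rigidity in analytic families

**Proposition B.4.** *Let $g$ be an analytic family of landscapes on $\mathbb R^s$ with $s\le r$. Let $C'\succ0$ and $y_0\in\mathbb R^s$ depend analytically on $x_0\in O$, and put $y_{k+1}=y_k-C'\nabla g(y_k)$. Suppose that the coefficients of $g$ and the entries of $C'$ and $y_0$ generate a field of transcendence degree at most $\nu$ over $\mathbb C$. Suppose also that*
$$g(y_k)=f(x_k)\quad\text{on }O,\qquad 0\le k<J:=2\nu(r+1)+2 .$$
*Then $s=r$, and at every point of $O$ there is an affine bijection $\sigma(\tau)=A\tau+b$ with*
$$g\circ\sigma=f,\qquad C'=ACA^\top,\qquad y_0=\sigma(x_0).$$

*Proof.* *Step 1: two consecutive affine relations.* Let $E_{-1}$ be the field in the statement with the components of $x_0$ adjoined, and let $V_{-1}=\mathbb R$. Define
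$$E_k=E_{k-1}(e^{ix_k},e^{iy_k}),\qquad V_k=V_{k-1}+\operatorname{span}_{\mathbb Q}(\text{components of }x_k,y_k).$$
The update rules give $V_k\subseteq E_{k-1}$. Put $d_k=\dim_{\mathbb Q}V_k/V_{k-1}$ and $t_k=\operatorname{td}_{E_{k-1}}E_k$. For each $k<J$, Lemma B.3 applies with $(E,V,\xi,\zeta)=(E_{k-1},V_{k-1},x_k,y_k)$.

With sums over $0\le k<J$, Ax's theorem gives
$$r+\sum d_k\ \le\ \operatorname{td}_{\mathbb C}E_{J-1}\ \le\ r+\nu+\sum t_k .$$
So at most $\nu$ indices have $t_k<d_k$, and each of them has $d_k\le2r$. All other indices have $d_k\le s\le r$. Since $\sum d_k\ge rJ$ by Lemma B.2, at most $\nu r$ of those other indices have $d_k<r$.

Thus $t_k=d_k=r$ for all but at most $\nu(r+1)$ indices. Among the $\nu(r+1)+1$ pairs $(0,1),(2,3),\dots$, some pair $(k,k+1)$ contains no exception. Lemma B.3(b) gives $s=r$ and
$$y_k=Ax_k+b,\qquad y_{k+1}=A'x_{k+1}+b',\qquad g(A\tau+b)=g(A'\tau+b')=f(\tau),$$
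where $b$ and $b'$ have entries in $V_k$.

*Step 2: the metrics agree.* We have $\nabla g(y_k)=A^{-\top}\nabla f(x_k)$. Comparing the update rule for $y_{k+1}$ with its affine expression gives
$$(A'C-C'A^{-\top})\nabla f(x_k)=(A'-A)x_k+b'-b .$$
The matrix on the left and the vector on the right have entries in $E_{k-1}$. The components of $e^{ix_k}$ are algebraically independent over this field. The matrix therefore annihilates every frequency of $f$, so $A'C=C'A^{-\top}$.

Consequently,
$$S:=A^{-1}A'=(A^{-1}C'A^{-\top})\,C^{-1}$$
is a product of two positive definite matrices. It is diagonalizable with positive eigenvalues. On the other hand, $f(S\tau+e)=f(\tau)$ for $e=A^{-1}(b'-b)$. So $S^\top$ permutes a finite spanning set of frequencies, and $S$ has finite order. Hence $S=I$ and $C'=ACA^\top$.

*Step 3: return to time zero.* The map $\sigma(\tau)=A\tau+b$ now conjugates the two descent maps. The points $\tilde y_j=\sigma^{-1}(y_j)$ thus form an orbit of $T$, with $f(\tilde y_j)=f(x_j)$ for $j<J$ and $\tilde y_k=x_k$. It suffices to show that $\tilde y_{j+1}=x_{j+1}$ implies $\tilde y_j=x_j$ for $j<k$.

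Put $\xi=x_j$ and $\zeta=\tilde y_j$. Use Lemma B.3 with $g=f$, $E=\mathbb C$ and $V=\mathbb R$. The equation $T(\zeta)=T(\xi)$ shows that $\zeta$ has entries in $\mathbb C(\xi,e^{i\xi},e^{i\zeta})$. By (4), $d+r\le r+t$, so $t=d\le r$. Also $d\ge r$, because $\xi$ has generic rank $r$.

The lemma gives $\zeta=R\xi+c$ with constant $R,c$, and $f(R\tau+c)=f(\tau)$. Then $T(R\tau+c)=T(\tau)$ on an open set, hence on all of $\mathbb R^r$. Since $T-\mathrm{id}$ is bounded, $R=I$. Now $c$ is a period of $f$, so $T(\tau+c)=T(\tau)+c$, and $c=0$. □

### B.3.3 Proof of Theorem 4.1

For (ii), fix $s\le r$ and a finite symmetric set $\Omega'\subseteq\mathbb Z^s\setminus\{0\}$ spanning $\mathbb R^s$. Consider the triples $(g,C',y_0)$ in which $g$ is real with nonzero frequencies exactly $\Omega'$, $C'\succ0$, and $y_0\in\mathbb R^s$. They form an open subset $\Pi$ of some $\mathbb R^\nu$. There are countably many such sets $\Pi$. In its own phase coordinates, every surrogate with $p'-\dim K_{L'}\le r$ belongs to one of them.

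For (i), use one more parameter set. In it, $g=f$ and $C'=C$ are fixed and only $y_0$ varies. Here $\nu=r$, so $J=2(r^2+r+1)$.

For each $\Pi$, equality of the first $J=2\nu(r+1)+2$ losses defines a real-analytic subset of $\mathbb R^r\times\Pi$. This subset is a countable union of analytic submanifolds (Bierstone & Milman, 1988). By Sard's theorem, the critical values of their projections to $\mathbb R^r$, taken over all $\Pi$, form a null set $\mathcal N$.

Let $x_0\notin\mathcal N$, and suppose some triple matches its losses. The projection is a submersion at that solution, so it has an analytic local section through it. Proposition B.4 applies to this section. It gives $s=r$ and an affine map $\sigma$ with $g\circ\sigma=f$, $y_0=\sigma(x_0)$ and $C'=ACA^\top$.

By the norm formula after (3), the last identity says that $\sigma$ induces an isometry $K_L^\perp\to K_{L'}^\perp$. This proves (ii). For (i), extend this isometry to $\mathbb R^p$ by the translation of $K_L$ that matches the $K_L$-components of $\theta_0$ and $\theta_0'$. The exceptional set is $B^{-1}(\mathcal N)$, which is null. □

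### B.3.4 Proof of Corollary 4.2

The affine symmetries of $f$ form a countable set. Indeed, their linear parts permute the frequencies, and each linear part allows only a discrete set of translations.

Put $\lambda_k=f\circ T^k$. Suppose the first $2(r^2+r+1)$ of these functions had generic rank below $r$. The constant rank theorem would give an open set of points with uncountable fibers, contradicting Theorem 4.1(i). So the $\mathrm d\lambda_k$ span a space of dimension $r$ over $\mathcal M(\mathbb R^r)$.

By Lemma B.2, pullback by $T$ is defined on this field. If some $\mathrm d\lambda_j$ lies in the span of its predecessors, pulling back that relation repeatedly shows that all later differentials lie in the same span. Hence $\mathrm d\lambda_0,\dots,\mathrm d\lambda_{r-1}$ are independent. The lower bound follows from invariance of domain, as in Appendix B.2.2. □
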